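\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks[4]

\begin{document}

\title{Strong laws for L\'evy-driven locally stationary processes in continuous time: exact conditions on the jumps and the kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the global law of large numbers for continuous-time locally stationary moving averages holds almost surely. Let $L$ be a centered L\'evy process with finite variance and L\'evy measure $\nu$, and let $Y_N(t)=\int g(t,Nt-s)L(ds)$. We show that $\int_0^1Y_N(t)dt\to0$ almost surely for every kernel such that $t\mapsto g(t,\cdot)$ is continuous in $L^2(\R)$ if and only if $H^2\log H\,\nu(\{|x|>H\})$ is bounded as $H\to\infty$. For the class of kernels with a prescribed modulus of continuity $w$, we give an integral test that is necessary and sufficient for each pair $(\nu,w)$. It is satisfied for all such $L$ exactly when $\int_0^1\sqrt{\log(\e/\delta)}\,dw(\delta)<\infty$. The counterexamples are causal kernels concentrated near Besicovitch sets. If $Y_N$ is instead observed on the grid of mesh $1/N$, continuity of the kernel is insufficient for every non-zero $L$, including Brownian motion.
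\end{abstract}

\section{Introduction}\label{sec1}

L\'evy-driven moving averages, among them CARMA and state space processes, are standard models for stationary data in continuous time. When the dynamics drift slowly, it is natural to let the kernel depend on a rescaled time. In discrete time this is the idea behind the locally stationary processes of Dahlhaus \cite{D97}. Dahlhaus, Richter and Wu \cite{DRW} built a general asymptotic theory for them on stationary approximations. Their laws of large numbers hold in the mean and require H\"older continuity in rescaled time.

In continuous time, Bitter, Stelzer and Str\"oh \cite[Definition 3.1]{BSS} call a sequence of L\'evy-driven moving averages locally stationary if its kernels converge to a limiting kernel $g$ for which $u\mapsto g(u,\cdot)$ is continuous in $L^2(\R)$. The basic example is
\begin{equation}\label{eq:model}
Y_N(t)=\tilde Y_t(Nt),\qquad \tilde Y_u(t)=\int_\R g(u,t-s)L(ds).
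\end{equation}
Stelzer and Str\"oh \cite{SS} developed the limit theory of such processes, and of more general ones, under the assumption that $u\mapsto\tilde Y_u(t)$ is Lipschitz in $L^p$. Their global law of large numbers \cite[Theorem 3.2(a)]{SS} gives the $L^p$-convergence of the sample mean $\int_0^1Y_N(t)dt$.

If $g$ does not depend on $u$, Birkhoff's theorem gives almost sure convergence as well. For stationary mixed moving averages, almost sure rates are studied in \cite{GKM}. Stenlund \cite{St} proved an almost sure ergodic theorem for slowly varying dynamical systems under memory-loss conditions. These results do not cover (\ref{eq:model}), since $Y_N$ is not stationary and square integrability of $g$ gives no rate of decorrelation.

In this paper we find out exactly how far \cite[Theorem 3.2(a)]{SS} can be improved within the model (\ref{eq:model}), by asking for almost sure convergence and by weakening the Lipschitz condition. As in \cite{BSS}, $L$ is centered and has finite variance. We say that the strong law holds for $g$ if $\int_0^1Y_N(t)dt\to0$ almost surely as $N\to\infty$ through the integers. Our first result is that the strong law holds for all continuous kernels if and only if the L\'evy measure satisfies
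\begin{equation}\label{eq:tail}
\sup_{H\geq\e}\ H^2\log H\ \nu(\{|x|>H\})<\infty .
\end{equation}
Under (\ref{eq:tail}) even continuity is unnecessary. Without (\ref{eq:tail}) there is a continuous causal kernel whose sample means are almost surely unbounded, although they tend to zero in $L^2$. Our second result is a necessary and sufficient condition on a pair $(\nu,w)$ for the strong law to hold for all kernels with modulus of continuity $w$. For example, the modulus $(\log(\e/\delta))^{-\beta}$ is sufficient for every $L$ if and only if $\beta>1/2$. Finally, we show that the first result depends on having continuous observations. All results concern the global sample mean; localized means are not treated.

The logarithm in (\ref{eq:tail}) has a geometric origin. A jump of $L$ at time $-s$ enters the $N$th sample mean with a weight equal to the integral of $g$ along the segment $u\mapsto(u,s+Nu)$. The supremum of this weight over $N$ is a maximal function of Kakeya type, and a Besicovitch set makes it large for a whole interval of jump times at little cost in $L^2$.

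The proofs adapt several known ideas. The planar Kakeya maximal inequality, with its square root of a logarithm, is due to C\'ordoba \cite{C}, and we follow the Fourier approach of Bourgain \cite{B}. We need a version for unbounded integer slopes that also controls oscillations additively over ranges of slopes. It is combined with chaining with adaptive truncation, introduced by Ossiander \cite{O} and extended to weak-$L^2$ brackets in \cite{AGOZ}. General sufficient conditions for the boundedness of infinitely divisible processes are given in \cite{MR}. Our Besicovitch set is a variant of the constructions of Sawyer \cite{Sa} and Keich \cite{K}, and Lemma \ref{lem:blocks} uses the discretization of quasi-concave functions, for which see \cite{GP}.

Section \ref{sec2} introduces the model and the classes of kernels. The criteria are stated in Section \ref{sec3-1}. Their sufficiency is proved in Section \ref{sec3-2} and their necessity in Section \ref{sec3-3}. Section \ref{sec3-4} deals with discrete observations. In Section \ref{sec4} we evaluate the criteria in examples and apply them to time-varying state space models.

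\subsection{Notation}\label{sec1-1}
We write $\N=\{1,2,\ldots\}$ and $\N_0=\N\cup\{0\}$. The symbol $\norm{\cdot}$ denotes the $L^2$-norm with respect to Lebesgue measure on $\R$ or on $[0,1]\times\R$. The letter $C$ stands for a finite constant that may change from line to line, and $a\asymp b$ means $C^{-1}a\leq b\leq Ca$. An integer interval is a finite set $I=\{N_1,\ldots,N_2\}\subset\N$. A \emph{control} is a summable sequence $\eta=(\eta_N)_{N\in\N}$ of non-negative numbers. For an integer interval we set $\eta(I)=\sum_{N=N_1}^{N_2-1}\eta_N$.

\section{L\'evy-driven locally stationary processes}\label{sec2}

\subsection{Preliminaries}\label{sec2-1}
Throughout, $L$ is a two-sided real L\'evy process with Gaussian variance $\Sigma\geq0$ and L\'evy measure $\nu$ such that
\[
E[L(1)]=0,\qquad \sigma^2:=\Sigma+\int_\R x^2\nu(dx)<\infty .
\]
We put
\[
V(H)=H^2\,\nu(\{|x|>H\}),\qquad H>0,
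\]
and note that $V\leq\sigma^2$. By the L\'evy--It\^o decomposition \cite{Sato}, applied after reversing time,
\begin{equation}\label{eq:LI}
\int_\R f(-s)L(ds)=\sqrt\Sigma\int_\R f(s)W(ds)+\iint xf(s)\,\tilde\Pi(ds,dx),\qquad f\in L^2(\R).
\end{equation}
Here $W$ is a Brownian motion, $\Pi$ is an independent Poisson random measure with intensity $\mu=ds\otimes\nu(dx)$, and $\tilde\Pi=\Pi-\mu$. We abbreviate integrals by $\tilde\Pi(h)$, $\mu(h)$ and so on. For bounded $h\in L^2(\mu)$ we have
\begin{equation}\label{eq:four}
E[\tilde\Pi(h)^4]=3\mu(h^2)^2+\mu(h^4).
\end{equation}

\subsection{Kernels and sample means}\label{sec2-2}

\begin{Definition}
A \emph{continuous kernel} is a measurable function $g:[0,1]\times\R\to\R$ such that $u\mapsto g(u,\cdot)$ is a continuous map into $L^2(\R)$. It is \emph{causal} if $g(u,t)=0$ for $t<0$.

A \emph{modulus} is a continuous, strictly increasing function $w:[0,1]\to[0,1]$ such that $w(0)=0$, $w(1)=1$ and $w(\delta)/\delta$ is non-increasing. We denote by $\mathcal K_w$ the class of continuous kernels with
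\[
\norm g_w:=\sup_u\norm{g(u,\cdot)}+\sup_{u\neq v}\frac{\norm{g(u,\cdot)-g(v,\cdot)}}{w(|u-v|)}<\infty .
\]
\end{Definition}

Since $\norm{\tilde Y_u(t)-\tilde Y_v(t)}_{L^2(P)}=\sigma\norm{g(u,\cdot)-g(v,\cdot)}$, the Lipschitz condition of \cite{SS} for $p=2$ corresponds to $w(\delta)=\delta$.

For $g\in L^2([0,1]\times\R)$ we define
\[
G_N(s)=\int_0^1g(u,s+Nu)\,du,\qquad A_N=A_N(g)=\int_\R G_N(-s)L(ds).
\]
For a continuous kernel, the stochastic Fubini theorem gives $A_N=\int_0^1Y_N(t)dt$ with $Y_N$ as in (\ref{eq:model}). We also write
\[
G^*(s)=\sup_{N\in\N}|G_N(s)|,\qquad D_I(s)=\max_{N,N'\in I}|G_N(s)-G_{N'}(s)|
\]
for integer intervals $I$.

Let $\hat g(u,\lambda)=(2\pi)^{-1/2}\int\e^{-i\lambda t}g(u,t)dt$ and
\[
F(\xi,\lambda)=\int_0^1\e^{i\xi u}\hat g(u,\lambda)\,du,\qquad f(\lambda)^2=\int_0^1|\hat g(u,\lambda)|^2du .
\]
The Fourier transform of $G_N$ is $\lambda\mapsto F(N\lambda,\lambda)$. With $F'=\partial_\xi F$, the Cauchy--Schwarz inequality and Plancherel's theorem give
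\begin{equation}\label{eq:F}
|F|,|F'|\leq f(\lambda),\qquad\int_\R(|F|^2+|F'|^2)\,d\xi\leq4\pi f(\lambda)^2,\qquad\norm f=\norm g .
\end{equation}
By the Riemann--Lebesgue lemma and dominated convergence, $\norm{G_N}\to0$. Thus $A_N\to0$ in $L^2(P)$ for every $g$, and only almost sure convergence is in question.

\section{Almost sure asymptotics}\label{sec3}

\subsection{Strong laws under continuous observations}\label{sec3-1}

\begin{Theorem}\label{thm:cont}
Let $L$ be centered with finite variance.
\begin{enumerate}[label=(\alph*)]
\item If (\ref{eq:tail}) holds, then $A_N(g)\to0$ almost surely for every $g\in L^2([0,1]\times\R)$.
\item If (\ref{eq:tail}) fails, then there is a non-negative causal continuous kernel $g$ such that $\limsup_N|A_N(g)|=\infty$ almost surely.
\end{enumerate}
\end{Theorem}

When (\ref{eq:tail}) fails, regularity of the kernel has to compensate for the jumps. To describe the exact balance, define for a modulus $w$, $H\geq\e$ and $0<\delta\leq1$
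\[
k(H,\delta)=\sqrt{\log\min\{H,\e/\delta\}},\qquad\Omega_w(H)=\int_0^1k(H,\delta)\,dw(\delta),
\]
and
\begin{equation}\label{eq:J}
J(\nu,w)=\int_0^1\sup_{H\geq\e}\big\{V(H)\,\Omega_w(H)\,k(H,\delta)\big\}\,dw(\delta).
\end{equation}

\begin{Theorem}\label{thm:mod}
Let $L$ be centered with finite variance and let $w$ be a modulus.
\begin{enumerate}[label=(\alph*)]
\item If $J(\nu,w)<\infty$, then $A_N(g)\to0$ almost surely for every $g\in\mathcal K_w$.
\item If $J(\nu,w)=\infty$, then there is a non-negative causal $g\in\mathcal K_w$ such that $\limsup_N|A_N(g)|=\infty$ almost surely.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor:all}
Let $w$ be a modulus. The strong law holds for all $g\in\mathcal K_w$ and all centered $L$ with finite variance if and only if
\begin{equation}\label{eq:dini}
\int_0^1\sqrt{\log(\e/\delta)}\,dw(\delta)<\infty .
\end{equation}
If (\ref{eq:dini}) fails, there is a counterexample driven by a compensated compound Poisson process.
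\end{Corollary}

\begin{proof}
$J(\nu,w)$ is at most $\sigma^2$ times the square of the integral in (\ref{eq:dini}). If that integral diverges, then $\Omega_w(H)\to\infty$, and we may choose $H_m\geq\e$ with $\Omega_w(H_m)\geq2^m$. Let $\nu$ put mass $2^{-m}H_m^{-2}$ at $2H_m$ for each $m\in\N$. This measure is finite and has a finite second moment, and $J(\nu,w)\geq V(H_m)\Omega_w(H_m)^2\geq2^m$ for all $m$.
\end{proof}

In the proofs we use a discrete form of (\ref{eq:J}). For $r\in\N_0$ define $\delta_r$ by $w(\delta_r)=2^{-r}$, so that $\delta_r\leq2^{-r}$. Put
\[
\ell_r=\log(\e/\delta_r),\qquad k_r(H)=\sqrt{\min\{\log H,\ell_r\}},\qquad\Omega(H)=\sum_{r\geq0}2^{-r}k_r(H).
\]
For non-increasing $\phi\geq0$, the integral $\int_0^1\phi\,dw$ lies between $\frac12\sum_r2^{-r}\phi(\delta_r)$ and $\sum_r2^{-r}\phi(\delta_r)$. Hence $\Omega\asymp\Omega_w$ and
\begin{equation}\label{eq:b}
J(\nu,w)\asymp\sum_{r\geq0}b_r,\qquad b_r:=2^{-r}\sup_{H\geq\e}V(H)\Omega(H)k_r(H).
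\end{equation}

\subsection{Oscillation bounds and sufficiency}\label{sec3-2}

Let $h$ be absolutely continuous and $\theta>0$. On an interval of length $\theta$ we have
\begin{equation}\label{eq:sob0}
\max|h|^2\leq2\int\big(\theta^{-1}|h|^2+\theta|h'|^2\big).
\end{equation}
Consequently, on an interval $[y_1,y_2]$ of arbitrary length,
\begin{equation}\label{eq:sob}
\max_{y,y'\in[y_1,y_2]}|h(y)-h(y')|^2\leq8\int_{y_1}^{y_2}\big(\theta^{-1}|h|^2+\theta|h'|^2\big).
\end{equation}
Indeed, this follows from (\ref{eq:sob0}) if $y_2-y_1\geq\theta$, and from the Cauchy--Schwarz inequality otherwise. A continuously differentiable map $y\mapsto h_y\in L^2(\R)$ has a version such that $y\mapsto h_y(s)$ is absolutely continuous for almost every $s$. For such maps we may therefore apply (\ref{eq:sob}) pointwise in $s$ and integrate.

The first step is a deterministic estimate of Kakeya type.

\begin{Proposition}\label{prop:osc}
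Let $g\in L^2([0,1]\times\R)$ satisfy $\int_0^1g(u,\cdot)du=0$. Let either $K=\infty$, or let $K\in\N$ and suppose that $g(u,\cdot)$ is constant in $u$ on each interval $(\frac{i-1}K,\frac iK]$. Then there are a control $\eta$ with $\sum_N\eta_N\leq C\norm g^2$ and, for each integer interval $I$, a function $Q_I\geq0$ such that
\[
\norm{Q_I}^2\leq\eta(I),\qquad\norm{G_N-G_{N'}}^2\leq\eta(I)\quad(N,N'\in I),
\]
and, for almost every $s$ and all $H\geq\e$,
\begin{equation}\label{eq:osc}
D_I(s)\leq C\Big(\sqrt{\log\min\{H,\e K\}}\;Q_I(s)+H^{-1}\sqrt{\eta(I)}\Big).
\end{equation}
The constants $C$ are absolute.
\end{Proposition}

\begin{proof}
\emph{Step 1: decomposition in $\lambda$.} Let $\Lambda_0=\{|\lambda|>1\}$ and $\Lambda_j=\{2^{-j}<|\lambda|\leq2^{1-j}\}$ for $j\geq1$. For $y\geq1$, let $G_{y,j}$ have Fourier transform $\one_{\Lambda_j}(\lambda)F(y\lambda,\lambda)$. Define $D_{I,j}$ like $D_I$, with $G_{N,j}$ in place of $G_N$. For $j\geq1$ the map $y\mapsto G_{y,j}$ is continuously differentiable in $L^2$ by (\ref{eq:F}). Set
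\[
\eta'_N=4\big(\norm{G_{N,0}}^2+\norm{G_{N+1,0}}^2\big)+8\sum_{j\geq1}\int_N^{N+1}\big(2^{-j}\norm{G_{y,j}}^2+2^j\norm{\partial_yG_{y,j}}^2\big)dy
\]
and $Q'_I=(\sum_{j\geq0}D_{I,j}^2)^{1/2}$. Bounding the maximum by a sum for $j=0$, and using (\ref{eq:sob}) with $\theta=2^j$ for $j\geq1$, we get $\norm{Q_I'}^2\leq\eta'(I)$. The sets $\Lambda_j$ are disjoint, so also $\norm{G_N-G_{N'}}^2\leq\eta'(I)$ for $N,N'\in I$.

For $|\lambda|>1$ the points $N\lambda$ are $1$-separated. Hence (\ref{eq:sob0}) and (\ref{eq:F}) give $\sum_N|F(N\lambda,\lambda)|^2\leq8\pi f(\lambda)^2$. For $j\geq1$, the substitution $\xi=y\lambda$ gives
\begin{align*}
\int_1^\infty\big(2^{-j}\norm{G_{y,j}}^2+2^j\norm{\partial_yG_{y,j}}^2\big)dy
&\leq\int_{\Lambda_j}\int_\R\Big(\frac{2^{-j}}{|\lambda|}|F|^2+2^j|\lambda||F'|^2\Big)d\xi\,d\lambda\\
&\leq8\pi\int_{\Lambda_j}f(\lambda)^2d\lambda .
\end{align*}
Thus $\sum_N\eta'_N\leq C\norm g^2$.

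For $j\geq1$ the set $\Lambda_j$ has measure $2^{1-j}$. Fourier inversion and the Cauchy--Schwarz inequality then show that $D_{I,j}\leq2^{-j/2}\sqrt{\eta'(I)}$ almost everywhere. We split $D_I\leq\sum_jD_{I,j}$ at $n=\lceil2\log_2H\rceil$ and obtain
\begin{equation}\label{eq:step1}
D_I\leq\sqrt{n+1}\,Q_I'+C2^{-n/2}\sqrt{\eta'(I)}\leq C\Big(\sqrt{\log H}\,Q'_I+H^{-1}\sqrt{\eta'(I)}\Big).
\end{equation}
This proves the proposition for $K=\infty$.

\emph{Step 2: decomposition in $\xi$.} Let $K<\infty$. Take a smooth partition of unity $(\chi_j)_{j\geq0}$ on $\R$ with $0\leq\chi_j\leq1$ and $|\chi_j'|\leq C2^{-j}$, where $\chi_0$ is supported in $[-2,2]$ and $\chi_j$ in $\Xi_j=\{2^{j-1}\leq|\xi|\leq2^{j+1}\}$ for $j\geq1$. For $y\geq1$, let $G^j_y$ have Fourier transform $\chi_j(y\lambda)F(y\lambda,\lambda)$, and let $D_I^j$ be the corresponding oscillation. Again $y\mapsto G_y^j$ is continuously differentiable in $L^2$. Applying (\ref{eq:sob}) in the variable $\log y$ with $\theta=2^{-j}$ gives $\norm{D_I^j}^2\leq\eta^j(I)$, where
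\[
\eta^j_N=8\int_N^{N+1}\big(2^jy^{-1}\norm{G_y^j}^2+2^{-j}y\norm{\partial_yG_y^j}^2\big)dy .
\]
The substitution $\xi=y\lambda$ yields
\[
E_j:=\sum_N\eta_N^j\leq8\iint\Big(\frac{2^j}{|\xi|}|\chi_jF|^2+2^{-j}|\xi|\,|(\chi_jF)'|^2\Big)d\xi\,d\lambda .
\]
Since $g$ has mean zero in $u$, we have $F(0,\lambda)=0$ and hence $|F|\leq|\xi|f(\lambda)$. This gives $E_0\leq C\norm g^2$. For $j\geq1$ we have $E_j\leq C\int_\R\int_{\Xi_j}(|F|^2+|F'|^2)d\xi\,d\lambda$. By (\ref{eq:F}), $\sum_jE_j\leq C\norm g^2$.

The absolute values of the $K$ values of the step function $\hat g(\cdot,\lambda)$ sum to at most $Kf(\lambda)$. Integrating over each step, we find $|F|+|F'|\leq CKf(\lambda)/|\xi|$. Therefore $E_j\leq CK^22^{-j}\norm g^2$. The weights $p_j=\max\{1,2^{j/2}/K\}$ thus satisfy
\[
\sum_jp_jE_j\leq C\norm g^2,\qquad\sum_jp_j^{-1}\leq C\log(\e K).
\]
Put $\eta''=\sum_jp_j\eta^j$ and $Q_I''=(\sum_jp_j(D_I^j)^2)^{1/2}$. Then $\norm{Q_I''}^2\leq\eta''(I)$, and by the Cauchy--Schwarz inequality
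\begin{equation}\label{eq:step2}
D_I\leq\sum_jD_I^j\leq C\sqrt{\log(\e K)}\,Q_I''.
\end{equation}
Finally, take $\eta=\eta'+\eta''$ and $Q_I^2=(Q_I')^2+(Q''_I)^2$. Use (\ref{eq:step1}) if $H\leq\e K$ and (\ref{eq:step2}) otherwise.
\end{proof}

The next proposition turns bounds of this form into almost sure convergence.

\begin{Proposition}\label{prop:chain}
Let $g\in L^2([0,1]\times\R)$. Suppose that there are a control $\eta$, functions $Q_I\geq0$, a measurable $\rho:\R\to[0,\infty)$ and a constant $C_0$ such that, for all integer intervals $I$,
\begin{enumerate}[label=(\roman*)]
\item $\norm{Q_I}^2\leq\eta(I)$ and $\norm{G_N-G_{N'}}^2\leq\eta(I)$ for $N,N'\in I$,
\item $|x|D_I(s)\leq\rho(x)Q_I(s)+\sqrt{\eta(I)}$ for $\mu$-almost every $(s,x)$,
\item $\nu(\{\rho>t\})\leq C_0t^{-2}$ for all $t>0$.
\end{enumerate}
Then $E[\max_{N,N'\in I}|A_N-A_{N'}|]\leq C\sqrt{\eta(I)}$, where $C$ depends only on $C_0$ and $\sigma$. Moreover, $A_N\to0$ almost surely.
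\end{Proposition}

\begin{proof}
Fix $I_0=\{N_1,\ldots,N_2\}$ with $N_1<N_2$. Increasing $\eta$ by an arbitrarily small amount, we may assume that all $\eta_N$ are positive. By homogeneity we may assume that $\eta(I_0)=1/2$. It then suffices to bound $E[\max_{N\in I_0}|A_N-A_{N_1}|]$ by a constant.

For $m\geq0$, partition $I_0$ according to the value of $\lfloor4^m\eta(\{N_1,\ldots,N\})\rfloor$. These partitions are nested. The $m$th consists of at most $4^m$ integer intervals $I$, each with $\eta(I)\leq4^{-m}$. It is trivial for $m=0$ and consists of singletons for large $m$. Let $I_m(N)$ be the cell containing $N$, and let $\pi_mN=\min I_m(N)$.

Put $h_N(s,x)=xG_N(s)$, $\Delta_I(s,x)=|x|D_I(s)$ and $t_m=2^{1-m}$. For a cell $I$ of level $m$ and $t\geq t_m$, the assumptions give
\begin{equation}\label{eq:weak}
\mu(\Delta_I>t)\leq\int_\R\nu\big(\{x:\rho(x)Q_I(s)>t/2\}\big)ds\leq4C_04^{-m}t^{-2}.
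\end{equation}
In particular, $\mu(\Delta_I>t_m)\leq C_0$. Define
\[
B_m(N)=\{\Delta_{I_l(N)}\leq t_l\text{ for }l=0,\ldots,m\}.
\]
This set depends on $N$ only through $I_m(N)$, and $B_0=B_0(N)$ does not depend on $N$. By telescoping,
\begin{equation}\label{eq:tele}
h_N-h_{N_1}=(h_N-h_{N_1})\one_{B_0^c}+\sum_{m\geq1}f_{m,N}+\sum_{m\geq1}f'_{m,N},
\end{equation}
where only finitely many terms are non-zero and
\[
f_{m,N}=(h_{\pi_mN}-h_{\pi_{m-1}N})\one_{B_{m-1}(N)},\qquad f'_{m,N}=(h_N-h_{\pi_mN})\one_{B_{m-1}(N)\setminus B_m(N)}.
\]
We integrate the three parts against $\tilde\Pi$. We use twice that the expected maximum of $n$ random variables with fourth moments at most $M$ is at most $(nM)^{1/4}$.

The first part of (\ref{eq:tele}) is dominated by $\Delta_{I_0}\one_{\{\Delta_{I_0}>2\}}$. Its contribution to the expected maximum is at most $2\mu(\Delta_{I_0}\one_{\{\Delta_{I_0}>2\}})$, which is at most $C$ by (\ref{eq:weak}).

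For fixed $m$ there are at most $4^m$ different functions $f_{m,N}$. Each is bounded by $t_{m-1}$ and satisfies $\mu(f_{m,N}^2)\leq\sigma^24^{1-m}$. By (\ref{eq:four}), $E[\tilde\Pi(f_{m,N})^4]\leq C16^{-m}$. Hence
\[
E\big[\max_N|\tilde\Pi(f_{m,N})|\big]\leq C2^{-m/2}.
\]

The function $f'_{m,N}$ is bounded by $t_{m-1}$ and vanishes outside $\{\Delta_{I_m(N)}>t_m\}$. Thus
\[
|\tilde\Pi(f'_{m,N})|\leq t_{m-1}\big(\Pi(\{\Delta_{I_m(N)}>t_m\})+C_0\big).
\]
As $N$ varies, the right-hand side involves at most $4^m$ Poisson variables, each with mean at most $C_0$. So $E[\max_N|\tilde\Pi(f'_{m,N})|]\leq C2^{-m/2}$ as well.

For the Brownian part of (\ref{eq:LI}) we write $G_N-G_{N_1}=\sum_{m\geq1}(G_{\pi_mN}-G_{\pi_{m-1}N})$. The same fourth moment argument bounds the contribution of level $m$ by $C2^{-m/2}$. Summing over $m$ proves the maximal inequality.

By monotone convergence,
\[
E\Big[\sup_{N,N'\geq n}|A_N-A_{N'}|\Big]\leq C\Big(\sum_{N\geq n}\eta_N\Big)^{1/2}\longrightarrow0\qquad(n\to\infty).
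\]
Hence $(A_N)$ is almost surely a Cauchy sequence. Its limit is zero because $A_N\to0$ in $L^2(P)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:cont}(a) and \ref{thm:mod}(a)]
Let $\bar g=\int_0^1g(u,\cdot)du$. Then $A_N(\bar g)$ is the average over $[0,N]$ of an integrable stationary process. It converges almost surely by Birkhoff's theorem, and the limit is zero by the $L^2$-convergence. We may therefore assume that $\bar g=0$.

\emph{Theorem \ref{thm:cont}(a).} Apply Proposition \ref{prop:osc} with $K=\infty$ and $H=|x|\vee\e$. After multiplying $\eta$ and $Q_I$ by constants, conditions (i) and (ii) of Proposition \ref{prop:chain} hold with $\rho(x)=|x|\sqrt{\log(|x|\vee\e)}$. Given $t>0$, let $H>0$ solve $\rho(H)=t$. Then
\[
t^2\nu(\{\rho>t\})=V(H)\log(H\vee\e),
\]
which is bounded by (\ref{eq:tail}) and $V\leq\sigma^2$. This is (iii).

\emph{Theorem \ref{thm:mod}(a).} Let $K_r$ be the smallest power of two with $K_r\geq1/\delta_r$. The step functions $g(\lceil K_ru\rceil/K_r,\cdot)$ approximate $g$ with error $O(2^{-r})$ in $L^2$. Taking successive differences and subtracting their means in $u$, we obtain $g=\sum_{r\geq0}g_r$ in $L^2$. Here $\norm{g_r}\leq C2^{-r}$, and $g_r$ satisfies the assumptions of Proposition \ref{prop:osc} with $K=K_r$. Let $\eta^{(r)}$ and $Q_I^{(r)}$ be the resulting controls and functions. Note that $\log(\e K_r)\leq2\ell_r$.

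Put $\beta_r=b_r+2^{-r}$, which is summable by (\ref{eq:b}), and define
\[
\eta=\sum_r4^r\beta_r\eta^{(r)},\qquad Q_I^2=\sum_r4^r\beta_r\big(Q_I^{(r)}\big)^2,\qquad\kappa(H)^2=\sum_r\frac{4^{-r}k_r(H)^2}{\beta_r}.
\]
Then $\sum_N\eta_N\leq C\sum_r\beta_r<\infty$ and $\norm{Q_I}^2\leq\eta(I)$. Since $\beta_r\geq2^{-r}$, the function $\kappa$ is finite, continuous and non-decreasing on $[\e,\infty)$, with $0<\kappa(\e)^2=\sum_r4^{-r}/\beta_r\leq2$. Summing the bounds of Proposition \ref{prop:osc} over $r$ and using the Cauchy--Schwarz inequality gives
\[
\norm{G_N-G_{N'}}^2\leq2\eta(I),\qquad D_I\leq C\Big(\kappa(H)Q_I+H^{-1}\sqrt{\eta(I)}\Big).
\]
After multiplying $\eta$ and $Q_I$ by constants, (i) and (ii) hold with $\rho(x)=|x|\kappa(|x|\vee\e)$.

By the definition of $b_r$, we have $\beta_r\geq2^{-r}V(H)\Omega(H)k_r(H)$ for every $H\geq\e$. Hence
\[
V(H)\kappa(H)^2\leq\sum_r\frac{2^{-r}k_r(H)}{\Omega(H)}=1 .
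\]
If $\rho(H)=t$, it follows that $t^2\nu(\{\rho>t\})=V(H)\kappa(H\vee\e)^2\leq\max\{1,2\sigma^2\}$. This is (iii), and Proposition \ref{prop:chain} applies.
\end{proof}

\subsection{Besicovitch kernels and necessity}\label{sec3-3}

We first reduce the divergence of the sample means to a deterministic property of the kernel.

\begin{Lemma}\label{lem:div}
Let $g\in L^2([0,1]\times\R)$ and suppose that $\mu(\{(s,x):|x|G^*(s)>R\})=\infty$ for every $R>0$. Then $\limsup_N|A_N|=\infty$ almost surely.
\end{Lemma}

\begin{proof}
We first note that $G^*<\infty$ almost everywhere. For $\bar g$ this follows from the Hardy--Littlewood maximal theorem. For $g-\bar g$, (\ref{eq:osc}) with $H=\e$ shows that the increasing sequence $(D_{\{1,\ldots,n\}}-C\norm g)_+$ is bounded in $L^2$.

Write $A^*=\sup_N|A_N|$ and fix $R,R'>0$. Choose a set $Z$ with $0<m:=\mu(Z)<\infty$ on which $R+R'<|x|G^*(s)<\infty$. By assumption, $m$ can be arbitrarily large. With $h_N(s,x)=xG_N(s)$ we can write
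\[
A_N=A_N'+\sum_{i=1}^Xh_N(z_i).
\]
Here $X$ is Poisson with mean $m$, the variables $z_0,z_1,\ldots$ have law $\mu|_Z/m$, and $X$, the $z_i$ and the sequence $(A'_N)$ are independent.

In law, passing from $(A_N)$ to $(A_N+h_N(z_0))$ amounts to replacing $X$ by $X+1$. Since $P(X+1=n)=\frac nmP(X=n)$, the total variation distance between the two laws is at most $E|X/m-1|\leq m^{-1/2}$. Moreover, $\sup_N|A_N+h_N(z_0)|\leq R$ forces $R'<A^*<\infty$. Thus
\[
P(A^*\leq R)\leq P(R'<A^*<\infty)+m^{-1/2}.
\]
Letting $m\to\infty$ and then $R'\to\infty$ gives $P(A^*\leq R)=0$ for every $R$.
\end{proof}

The building blocks of the counterexample are neighborhoods of a single Besicovitch set. It is important that the same line serves for all widths.

\begin{Lemma}\label{lem:bes}
There are a function $a:[0,1)\to[1,3]$ and, for every real $j\geq1$, a continuous function $\varphi_j:[0,1]\times\R\to[0,1]$ vanishing on $\{t<0\}$ such that
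\begin{enumerate}[label=(\alph*)]
\item $\norm{\varphi_j(u,\cdot)}\leq Cj^{-1/2}$ and $\norm{\varphi_j(u,\cdot)-\varphi_j(v,\cdot)}\leq Cj^{-1/2}\min\{1,\e^j|u-v|\}$,
\item $\int_0^1\varphi_j(u,s+yu)\,du\geq1/4$ whenever $s\in[0,1)$ and $|y-a(s)|\leq\e^{-j}/2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $u_i=\frac34+\frac14\sin(\log i)\in[\frac12,1]$ for $i\in\N$. For $s\in[0,1)$ with binary expansion $s=\sum_{i\geq1}\varepsilon_i2^{-i}$, set
\[
a(s)=3-\sum_{i\geq1}\frac{\varepsilon_i2^{-i}}{u_i}\in[1,3].
\]
For $u\in[\frac12,1]$ let $E_u=\{s+a(s)u:s\in[0,1)\}\subset[\frac12,4]$. We have
\begin{equation}\label{eq:slice}
s+a(s)u=3u+\sum_{l\geq1}\varepsilon_l2^{-l}(1-u/u_l).
\end{equation}
We claim that the $\e^{-j}$-neighborhood of $E_u$ has measure at most $C/j$. This is trivial for $j\leq\e^{2\pi}$. For larger $j$, choose $z\in[\e^{-2\pi}j,j]$ with $\frac34+\frac14\sin(\log z)=u$, and let $i=\lfloor z\rfloor$. Then $|u_l-u|\leq C(1+l-i)/j$ for all $l\geq i$. The terms with $l>i$ in (\ref{eq:slice}) therefore contribute at most $C2^{-i}/j$ in absolute value. So $E_u$ lies within distance $C2^{-i}/j$ of a set of at most $2^i$ points. As $i\leq j$, we also have $\e^{-j}\leq C2^{-i}/j$, and the claim follows.

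Define
\[
\varphi_j(u,t)=\big(1-\e^j\operatorname{dist}(t,E_{u\vee1/2})\big)_+ .
\]
This function vanishes for $t<0$ because $\e^{-j}<1/2$. The distance is $3$-Lipschitz in $u$, so (a) follows from the claim. Under the assumption of (b), $\varphi_j(u,s+yu)\geq1/2$ for all $u\in[\frac12,1]$.
\end{proof}

Next we distribute the regularity allowed by $w$ among different jump sizes. For $n\in\N$ write
\[
V_n=V(\e^n),\qquad c_r(n)=2^{-r}\sqrt{n\wedge\ell_r},\qquad\Omega_n=\Omega(\e^n)=\sum_rc_r(n).
\]

\begin{Lemma}\label{lem:blocks}
Suppose that $J(\nu,w)=\infty$. For every $M>0$ there are a finite set $\mathcal N\subset\N$ and pairwise disjoint sets $B_n\subset\N_0$, $n\in\mathcal N$, such that
\[
\sum_{n\in\mathcal N}V_nd_n^2\geq M,\qquad\text{where }d_n=\sum_{r\in B_n}c_r(n).
\]
\end{Lemma}

\begin{proof}
For $\e^n\leq H<\e^{n+1}$ we have $V(H)\Omega(H)k_r(H)\leq2\e^2V_n\Omega_nk_r(\e^n)$. By (\ref{eq:b}) and monotone convergence, the finite quantity
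\[
\Gamma=\sum_r\max_{n\leq n_0}V_n\Omega_nc_r(n)
\]
tends to infinity with $n_0$. Fix $n_0$ with $\Gamma\geq32M$, and consider only indices $n\leq n_0$ with $V_n>0$.

Let $x_n$ and $y_n$ be obtained by rounding $V_n\Omega_n$ and $V_n\Omega_n\sqrt n$ down to integer powers of two. Put $\psi_n(r)=2^{-r}\min\{x_n\sqrt{\ell_r},y_n\}$, so that
\[
\psi_n(r)\leq V_n\Omega_nc_r(n)\leq2\psi_n(r).
\]
Let $\mathcal N$ contain exactly one index for each pair $(x_n,y_n)$ that is maximal in the coordinatewise order. Then $\psi(r):=\max_n\psi_n(r)$ is attained in $\mathcal N$. On $\mathcal N$ the $x_n$ are distinct powers of two, and so are the $y_n$. Each $\psi_n(r)$ is at most $\psi(r)$ and equals either $2^{-r}x_n\sqrt{\ell_r}$ or $2^{-r}y_n$. Summing two geometric series, we get $\sum_{n\in\mathcal N}\psi_n(r)\leq4\psi(r)$. Consequently,
\[
\sum_{n\in\mathcal N}V_n\Omega_n^2=\sum_r\sum_{n\in\mathcal N}V_n\Omega_nc_r(n)\leq8\sum_r\psi(r)\leq8\Gamma .
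\]
Assign each $r$ to one index $n\in\mathcal N$ with $\psi_n(r)=\psi(r)$, and let $B_n$ be the set of those $r$ assigned to $n$. Then
\[
\Gamma\leq2\sum_r\psi(r)\leq2\sum_{n\in\mathcal N}V_n\Omega_nd_n\leq2\sqrt{8\Gamma}\,\Big(\sum_{n\in\mathcal N}V_nd_n^2\Big)^{1/2}.
\]
Thus $\sum_{n\in\mathcal N}V_nd_n^2\geq\Gamma/32\geq M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mod}(b)]
We claim that for all $R,M>0$ there is a non-negative causal kernel $g$ with
\begin{equation}\label{eq:claim}
\norm g_w\leq C\qquad\text{and}\qquad\mu(\{|x|G^*(s)>R\})\geq M,
\end{equation}
where $C$ does not depend on $R$ or $M$.

Apply Lemma \ref{lem:blocks} with $36R^2M+72R^2\sigma^2$ in place of $M$, and put
\[
T_n=\Big(\frac{d_n\e^n}{6R}\Big)^2 .
\]
An index with $T_n<2\e^n$ satisfies $V_nd_n^2\leq72R^2\sigma^2\e^{-n}$. After removing all such indices from $\mathcal N$, we still have $\sum_{n\in\mathcal N}V_nd_n^2\geq36R^2M$. Choose $s_n\geq0$ such that the intervals $[s_n,s_n+T_n)$, $n\in\mathcal N$, are disjoint. With $j(r,n)=\max\{1,(n\wedge\ell_r)/2\}$, define
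\[
g(u,t)=\sum_{n\in\mathcal N}\sum_{r\in B_n}2^{-r}\sqrt{\frac{j(r,n)}{T_n}}\;\varphi_{j(r,n)}\Big(u,\frac{t-s_n}{T_n}\Big).
\]
This kernel is non-negative and causal.

\emph{The modulus.} Each $r$ occurs at most once in the sum, and $\e^{j(r,n)}\leq C\delta_r^{-1/2}$. Lemma \ref{lem:bes}(a) gives $\norm{g(u,\cdot)}\leq C$ and, with $\delta=|u-v|$,
\[
\norm{g(u,\cdot)-g(v,\cdot)}\leq C\sum_r2^{-r}\min\{1,\delta\,\delta_r^{-1/2}\}.
\]
The terms with $\delta_r\leq\delta$ have $2^{-r}\leq w(\delta)$, so they sum to at most $2w(\delta)$. If $\delta_r>\delta$, then $2^{-r}\delta/\delta_r\leq w(\delta)$ because $w(\delta)/\delta$ is non-increasing. The corresponding term is then at most $w(\delta)\delta_r^{1/2}\leq w(\delta)2^{-r/2}$. Hence $\norm g_w\leq C$.

\emph{The maximal function.} Let $n\in\mathcal N$ and $s=s_n+T_ns'$ with $s'\in[0,1)$. Take $N=\lceil T_na(s')\rceil$. Since $j(r,n)\leq n$, we have
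\[
|N/T_n-a(s')|\leq1/T_n\leq\e^{-j(r,n)}/2\qquad\text{for all }r\in B_n .
\]
All terms of $g$ are non-negative, so Lemma \ref{lem:bes}(b) yields
\[
G_N(s)\geq\frac1{4\sqrt{T_n}}\sum_{r\in B_n}2^{-r}\sqrt{j(r,n)}\geq\frac{d_n}{6\sqrt{T_n}}=R\e^{-n}.
\]
Therefore $|x|G^*(s)>R$ on the disjoint sets $[s_n,s_n+T_n)\times\{|x|>\e^n\}$. Their total $\mu$-measure is
\[
\sum_{n\in\mathcal N}T_n\e^{-2n}V_n=\frac1{36R^2}\sum_{n\in\mathcal N}V_nd_n^2\geq M .
\]
This proves (\ref{eq:claim}).

Now let $g_m$ satisfy (\ref{eq:claim}) with $R=4^m$ and $M=m$, and set $g=\sum_{m\geq1}2^{-m}g_m$. Then $g\in\mathcal K_w$ is non-negative and causal. By positivity, $\mu(\{|x|G^*(s)>2^m\})\geq m$ for all $m$. Hence $\mu(\{|x|G^*(s)>R\})=\infty$ for every $R$, and Lemma \ref{lem:div} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}(b)]
If (\ref{eq:tail}) fails, we can choose $H_0=\e$ and $H_r\geq2H_{r-1}$ with $V(H_r)\log H_r\geq4^r$ for $r\geq1$. Let $w(0)=0$, let $w(\e/H_r)=2^{-r}$, and interpolate linearly. Then $w$ is a modulus with $\ell_r=\log H_r$. Since $\Omega(H_r)\geq2^{-r}k_r(H_r)$, we get $b_r\geq4^{-r}V(H_r)\log H_r\geq1$ for all $r\geq1$. Thus $J(\nu,w)=\infty$, and Theorem \ref{thm:mod}(b) provides the kernel.
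\end{proof}

\subsection{Failure under discrete observations}\label{sec3-4}

Suppose now that $Y_N$ is observed on the grid of mesh $1/N$, which is the mesh of scheme (O1) in \cite{SS} with $\delta=1$. The global sample mean becomes
\[
S_N=\frac1N\sum_{i=1}^NY_N(i/N)=\frac1N\sum_{i=1}^N\tilde Y_{i/N}(i).
\]
No condition on the driving process yields an analog of Theorem \ref{thm:cont}(a) for $S_N$.

\begin{Proposition}\label{prop:disc}
For every centered $L$ with $0<\sigma^2<\infty$ there is a non-negative causal continuous kernel such that $\limsup_N|S_N|=\infty$ almost surely.
\end{Proposition}

\begin{proof}
A non-degenerate infinitely divisible law has unbounded support \cite[Section 24]{Sato}. Hence
\[
\theta_m:=\sup_{y\in\R}P\big(|L(1)-y|\leq m2^{m+1}\big)<1 .
\]
Choose non-empty finite sets $\mathcal P_m$ of primes such that $\theta_m^{|\mathcal P_m|}\leq1/m$ and $M_m=\max\mathcal P_m$ is increasing. Put $s_m=10(M_1+\cdots+M_m)$. For fixed $m$, the fractions $i/q$ with $q\in\mathcal P_m$ and $1\leq i<q$ are distinct. We can thus choose continuous functions $\zeta_{m,q,i}:[0,1]\to[0,1]$ with $\zeta_{m,q,i}(i/q)=1$ whose supports lie in $(0,1)$ and are disjoint for fixed $m$. Set
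\[
g(u,t)=\sum_{m\geq1}2^{-m}\sum_{q\in\mathcal P_m}\sum_{i=1}^{q-1}\zeta_{m,q,i}(u)\,\one_{[0,1)}(t-i-s_m-q).
\]
The series converges in $L^2(\R)$ uniformly in $u$, so $g$ is a continuous kernel.

Fix $m$ and $q\in\mathcal P_m$. The $m$th term of the series contributes $(1-1/q)2^{-m}\xi_q$ to $S_q$, where $\xi_q$ is the increment of $L$ over the unit interval $\{s:-s\in[s_m+q,s_m+q+1)\}$. A term with index $m'\neq m$ involves $L$ only at times $s$ with $|s+s_{m'}|\leq2M_{m\vee m'}+1$. Since $|s_m-s_{m'}|\geq10M_{m\vee m'}$, these times avoid the unit intervals belonging to all $q\in\mathcal P_m$. The variables $\xi_q$, $q\in\mathcal P_m$, are therefore independent copies of $L(1)$ and are independent of all other contributions. Conditioning on the latter gives
\[
P\Big(\max_{q\in\mathcal P_m}|S_q|\leq m\Big)\leq\theta_m^{|\mathcal P_m|}\leq\frac1m .
\]
Letting $m\to\infty$ proves the assertion.
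\end{proof}

\section{Examples and time-varying state space models}\label{sec4}

\subsection{L\'evy measures and logarithmic moduli}\label{sec4-1}

Condition (\ref{eq:tail}) holds if $\int_{|x|>1}x^2\log|x|\,\nu(dx)<\infty$. This moment condition is not necessary, as the density $x^{-3}(\log x)^{-2}\one_{\{x>\e\}}$ shows. Condition (\ref{eq:tail}) also holds if $V$ is eventually non-increasing, since then, for large $H$,
\[
V(H)\log H\leq2\int_{\sqrt H}^HV(y)\frac{dy}y\leq\sigma^2 .
\]
Thus the strong law can only fail if the tail of $\nu$ is irregular. For such tails the following corollary makes the test (\ref{eq:J}) explicit.

\begin{Corollary}\label{cor:log}
Let $L$ be centered with finite variance, let $w(\delta)=(\log(\e/\delta))^{-\beta}$ with $0<\beta\leq1$, and put $v_n=\sup\{V(H):2^n\leq\log H<2^{n+1}\}$ for $n\in\N_0$.
\begin{enumerate}[label=(\alph*)]
\item If $\beta>1/2$, the strong law holds for all $g\in\mathcal K_w$.
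\item If $\beta=1/2$, it holds for all $g\in\mathcal K_w$ if and only if $\sum_{l\geq0}\sup_{n\geq l}(n+1)v_n<\infty$.
\item If $\beta<1/2$, it holds for all $g\in\mathcal K_w$ if and only if $\sum_{n\geq0}2^{(1-2\beta)n}v_n<\infty$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Part (a) follows from Corollary \ref{cor:all}. The set $\{2^l\leq\log(\e/\delta)<2^{l+1}\}$ has $dw$-measure of order $2^{-\beta l}$. For $2^n\leq\log H<2^{n+1}$ we therefore have
\[
\Omega_w(H)\asymp\omega_n:=\sum_{l\geq0}2^{-\beta l}2^{(n\wedge l)/2},\qquad\text{and}\qquad J(\nu,w)\asymp\sum_{l\geq0}2^{-\beta l}\sup_nv_n\omega_n2^{(n\wedge l)/2}.
\]
If $\beta<1/2$, then $\omega_n\asymp2^{(1/2-\beta)n}$. Taking $n=l$ gives the series in (c) as a lower bound. Replacing the supremum by a sum gives the upper bound $\sum_nv_n\omega_n^2$, which is of the same order.

If $\beta=1/2$, then $\omega_n\asymp n+1$. The indices $n\geq l$ produce the series in (b). The indices $n<l$ contribute at most a constant times $\sum_n(n+1)v_n$, which is dominated by that series.
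\end{proof}

As an example, let $H_m=\exp(m^3)$ and let $\nu$ put mass $m^{-2}H_m^{-2}$ at $2H_m$ for each $m\in\N$. The associated compensated compound Poisson process has finite variance. We have $V(H_m)\geq m^{-2}$ and $V(H)\leq C(\log H)^{-2/3}$ for $H\geq\e$, so $v_n\asymp2^{-2n/3}$ for large $n$. Condition (\ref{eq:tail}) fails. By Corollary \ref{cor:log}, the strong law holds for all kernels with modulus $(\log(\e/\delta))^{-\beta}$ if and only if $\beta>1/6$.

\subsection{Time-varying state space models}\label{sec4-2}

In the models of \cite[Section 5]{SS}, the identity $Y_N(t)=\tilde Y_t(Nt)$ holds only approximately. This does not affect the strong law.

\begin{Corollary}\label{cor:state}
Let $L$ be centered with finite variance. Let $g$ be a continuous kernel, and assume either (\ref{eq:tail}) or that $g\in\mathcal K_w$ for a modulus with $J(\nu,w)<\infty$. Let $Y_N$ be measurable processes such that
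\[
\sum_{N\geq1}\ \sup_{0<t\leq1}E\big[|Y_N(t)-\tilde Y_t(Nt)|^2\big]<\infty .
\]
Then $\int_0^1Y_N(t)dt\to0$ almost surely.
\end{Corollary}

\begin{proof}
By Jensen's inequality, $\sum_NE[|\int_0^1Y_N(t)dt-A_N(g)|^2]<\infty$, so these differences tend to zero almost surely. Now apply Theorem \ref{thm:cont}(a) or Theorem \ref{thm:mod}(a).
\end{proof}

Suppose that $\tilde Y_u$ in (\ref{eq:model}) is a locally stationary approximation of $Y_N$ for $p=2$ in the sense of \cite[Definition 2.1]{SS}. Then the terms of the series above are $O(N^{-2})$, and $w(\delta)=\delta$ satisfies (\ref{eq:dini}). Corollary \ref{cor:state} therefore covers, for centered $L$, the time-varying Ornstein--Uhlenbeck and state space models for which such an approximation is established in \cite[Section 5]{SS}.

\end{document}
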